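# Identifying Structured Additive MIMO Systems in Closed Loop without a Reference, under Block-Diagonal Noise of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop methods that avoid a finite-order noise model rely on a reference signal and discard the excitation supplied by the noise. This paper shows that modal structure can recover that excitation. We consider stable, strictly proper plants with simple poles, rank-one residues and at least as many outputs as inputs, under a known controller. The noise filter is block diagonal with respect to $m$ known sensor groups, and its blocks are unknown and possibly of infinite order. If $m\ge3$ and every mode is visible in two groups, then for almost every stabilizing controller the plant is identifiable, among all plants of no larger order, with no reference. For square plants and static controllers, both conditions are also necessary. For smooth parametrizations of these identifiable loops and Gaussian data, we derive the accuracy bound for all estimators, show that it is strictly better than the instrumental variable bound, and construct an estimator that attains it. For static control, a generally damped square model, equal-sized independent groups with a common noise color, and no reference, exactly the fraction $1-1/m$ of the Fisher information is retained on average.

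## 1 Introduction

Many flexible systems can only be measured while a controller is running. The controller feeds the noise back to the input, so the noise both corrupts the data and excites the plant.

The direct prediction error method uses this excitation, but it needs a correct noise model. If the orders of that model are known, a sufficiently complex controller can make the reference unnecessary [2,3]. Multivariable conditions of this kind are given in [4], and in [5], which includes Box–Jenkins models with a diagonal noise filter. If instead the noise model is unrestricted and its order tends to infinity, only the reference carries information about the plant [6,7]. Optimal instrumental variable methods have the same accuracy [8].

Diagonal noise filters have also been studied in dynamic networks and in blind identification. They determine the off-diagonal links of a minimum-phase network [9,10], and they allow blind identification of certain polynomial mixing systems [11]. In a feedback loop they determine the return difference only up to a diagonal filter. Yuan, Glover and Gonçalves [12] meet the same ambiguity when computing minimal realizations of network models. They count the cancellations a diagonal filter can cause through the supports of pole and zero directions, and Lemma 2 below builds on that idea.

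González, van der Hulst, Classens and Oomen [1] developed a two-stage estimator for structured additive continuous-time models, including modal models. It is consistent in closed loop without a noise model. They also show that it misses the Cramér–Rao lower bound (CRLB), because its instruments omit the noise-driven part of the input. This leaves open how much of the missing information can be recovered when the noise spectra are unknown.

We answer this question for block-diagonal noise filters. This class contains the noise in the efficiency analysis and in the simulations of [1]. The contributions are as follows.

- **C1** We give a condition on the open- and closed-loop mode shapes under which the true plant is the only plant of lowest order compatible with reference-free data. For modal plants and generic controllers, it holds when there are three groups and every mode is visible in two. For square plants with static controllers this is sharp among plants of the same order. The plant is recovered by an explicit procedure.
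- **C2** We derive the local asymptotic minimax bound for Gaussian data. For independent groups with a common noise color, we bound the information lost relative to the CRLB in terms of the orders and group sizes alone. In the case described in the abstract, the lost fraction is exactly $1/m$.
- **C3** Under the condition in C1, we prove that a two-stage estimator, defined by a global minimization, attains the bound with or without a reference.

Section 2 describes the setup and Section 3 treats identifiability. Section 4 contains the statistical bounds and Section 5 the estimator. Examples and conclusions are in Sections 6 and 7, and technical lemmas are in the Appendix.

*Notation:* The forward shift is $q$, the derivative operator is $p$, and $\deg$ is the McMillan degree. The symbol $\int$ denotes the average over the unit circle, where $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are also taken. A filter $\sum_{l\ge0}X_lq^{-l}$ is *monic* if $X_0=I$ and *strictly stable* if $\sum_l l\|X_l\|<\infty$. Plants, controllers and noise filters have real coefficients.

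## 2 System and model setup

Consider a stable, strictly proper additive model $\sum_{i=1}^K B_i(p)/A_i(p)$ with $n_u$ inputs and $n_y$ outputs, whose coefficients depend on $\rho\in\mathbb R^d$. The main example is the modal model

$$\sum_{i=1}^K\frac{\psi_{l,i}\psi_{r,i}^\top}{1+2(\xi_i/\omega_i)p+p^2/\omega_i^2}.\tag{1}$$

Let $G_\rho(q)$ be the zero-order-hold equivalent, let $G=G_{\rho^*}$ be the true plant, and put $n=\deg G$. The data satisfy

$$y=Gu+v,\qquad u=C(r-y),\qquad v=He,\qquad r=Rw,\tag{2}$$

for $k=1,\dots,N$, with all signals zero for $k\le0$. The controller $C$ is known, proper, stabilizing and of order $n_c$. Write $S=(I+GC)^{-1}$ and $S_u=CS$.

The outputs are partitioned into $m$ known groups, with sizes $\nu_a$ and coordinate projections $P_a$. Let $\mathcal D$ be the corresponding space of block-diagonal matrices. Let $\mathcal H$ be the set of monic filters with coefficients in $\mathcal D$ that are strictly stable and have a strictly stable inverse.

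**Assumption 1 (Noise and reference).** The filter $H\in\mathcal H$ is unknown. The sequences $e$ and $w$ are mutually independent and i.i.d., with zero mean, finite fourth moments, and covariances $\Sigma\succ0$ and $I$. The signal $w$ is measured, and $R$ is known and strictly stable. The case $R=0$ is allowed.

The unknown matrix $\Sigma$ need not be block diagonal, and $H$ need not be rational.

**Assumption 2 (Model set).** The parameter set $\mathcal P$ is compact, with $\rho^*$ in its interior. Each $G_\rho$ is stabilized by $C$ and has a stable realization of order $n$ that depends smoothly on $\rho$. Moreover, $G_\rho\ne G$ for $\rho\ne\rho^*$, and the derivative $\dot G_\eta$ at $\rho^*$ in the direction $\eta$ is nonzero for $\eta\ne0$.

For underdamped models (1) with distinct poles below the Nyquist frequency, $n=2K$, and the last sentence holds once the modes are ordered and normalized. The rank constraint is what keeps the order equal to $n$ as $\rho$ varies.

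**Assumption 3 (Nondegenerate loop).** The controller has normal rank $n_u$. For minimal realizations of $G$ and $C$, the plant and closed-loop state matrices are diagonalizable and have no common eigenvalue.

For a plant pole $\lambda$, let $\mathcal U_\lambda$ be the column space of the residue of $G$. For a closed-loop pole $\mu$, let $\mathcal V_\mu$ be the span of the transposed rows of the residues of $S$ and $S_u$. The *spread* of a nonzero subspace $\mathcal U\subset\mathbb C^{n_y}$ is

$$\operatorname{spr}\mathcal U=\min_{0\ne\mathcal W\subset\mathcal U}\frac{\sum_a\dim P_a\mathcal W}{\dim\mathcal W},$$

where $\mathcal W$ ranges over subspaces. For a line, this is the number of groups on which it is nonzero. In general, $\operatorname{spr}\mathcal U>1$ exactly when $\mathcal U$ contains no nonzero vector supported on one group. Define

$$s_o=\min_\lambda\operatorname{spr}\mathcal U_\lambda,\qquad s_c=\min_\mu\operatorname{spr}\mathcal V_\mu .$$

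We call $G$ *modal* if $G=\sum_\lambda c_\lambda b_\lambda^\top/(z-\lambda)$ with $n$ distinct poles. This includes (1) and its generally damped version with complex mode shapes. For a simple closed-loop pole, $\ell_\mu$ denotes a vector spanning $\mathcal V_\mu$. Thus $s_o$ counts the groups that see a plant mode, and $s_c$ counts the groups whose noise excites a closed-loop mode.

Finally, fix a right coprime polynomial factorization $C=N_cM_c^{-1}$ and put

$$F=(I+GC)M_c=M_c+GN_c .$$

## 3 Identifiability without external excitation

In this section $r=0$. Let $G'$ be a rational, stable, strictly proper plant stabilized by $C$. We call it *equivalent* to $G$ if, for some $H'\in\mathcal H$ and $\Sigma'\succ0$, it produces the same spectrum of $(u,y)$. We call $G$ *identifiable* if no other plant of degree at most $n$ is equivalent to it. The competing plants need not be modal or satisfy Assumption 3.

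### 3.1 Uniqueness of the plant of lowest order

**Theorem 1 (Order of equivalent plants).** *Suppose Assumptions 1 and 3 hold, and let $D=(I+G'C)(I+GC)^{-1}$.*

1. *$G'$ is equivalent to $G$ if and only if $D$ is block diagonal.*
2. *In that case,*
$$\deg G'\ \ge\ n+\Big(1-\frac1{s_o}-\frac1{s_c}\Big)\deg D.\tag{3}$$

*In particular, $G$ is identifiable for every $H\in\mathcal H$ if*

$$\frac1{s_o}+\frac1{s_c}<1.\tag{4}$$

*Proof of Statement 1:* Both $D=I+(G'-G)S_u$ and $D^{-1}=I+(G-G')S_u'$ are monic and stable. The signal $y-Gu$ equals $He$ in the true loop and $D^{-1}H'e'$ in the other. A monic spectral factor that is stable with stable inverse is unique. Equal spectra therefore give $D=H'H^{-1}$, which is block diagonal.

Conversely, if $D$ is block diagonal, then $H'=DH\in\mathcal H$ satisfies $S'H'=SH$ and $S_u'H'=S_uH$. The two loops then produce identical data. $\square$

*Proof of Statement 2:* Since $DF=M_c+G'N_c$, the total degree of its finite poles is at most $\deg G'$. By Lemmas 1 and 2, this total equals

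$$n+\deg D-\sum_\lambda k_\lambda-\sum_\mu k_\mu,\tag{5}$$

where $k_\lambda$ and $k_\mu$ count cancellations at plant poles and at closed-loop poles. As $D(\infty)=I$, we have $\deg D^{-1}=\deg D$. Lemma 2 then gives $s_o\sum k_\lambda\le\deg D$ and $s_c\sum k_\mu\le\deg D$, which proves (3). If $G'\ne G$, the rank condition on $C$ gives $D\ne I$, so $\deg D\ge1$. $\square$

Suppose that $C$ is constant and invertible, and take $F=I+GC$. Every monic, rational, block-diagonal $D$ that is stable with stable inverse then yields an equivalent plant

$$G'=(DF-I)C^{-1},\tag{6}$$

whose degree is (5).

**Remark 1.** The rank constraint is essential. Let $\alpha$ be the pole polynomial of $G$, let $\alpha'$ be any stable monic polynomial of degree $n$, and take $D=(\alpha/\alpha')I$ in (6). Then $G'$ has the common denominator $\alpha'$. For such controllers, an additive model with unrestricted strictly proper numerators leaves the poles undetermined, however many groups there are.

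### 3.2 A necessary and sufficient condition for modal plants

**Theorem 2 (Three groups).** *Let $G$ be modal with $n_u\le n_y$, and suppose Assumption 1 holds.*

1. *Suppose that $m\ge3$ and every $c_\lambda$ is nonzero on at least two groups. For each $n_c\ge0$ and almost every stabilizing controller of order $n_c$, Assumption 3 and (4) hold, and $G$ is identifiable.*
2. *Suppose that $n_u=n_y$ and one of these two conditions fails. For almost every stabilizing constant controller, $G$ is not identifiable.*
3. *Let $C$ be constant and invertible, let Assumption 3 hold with simple closed-loop poles, and let $m=s_o=s_c=2$. Consider sets $\mathcal I$ of plant poles and $\mathcal J$ of closed-loop poles, closed under conjugation and of equal size, such that both matrices*
$$\Gamma_a=\Big[\frac{\ell_\mu^\top P_ac_\lambda}{\lambda-\mu}\Big]_{\mu\in\mathcal J,\ \lambda\in\mathcal I},\qquad a=1,2,$$
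*are nonsingular. These pairs correspond bijectively to the equivalent plants of degree at most $n$. The plant associated with $(\mathcal I,\mathcal J)$ has the poles $\mathcal J$ in place of $\mathcal I$. There are therefore at most $\binom{2n}{n}$ such plants.*

*Proof of Statement 1:* Lemma 3 gives Assumption 3 and $s_c=m$. Hence $1/s_o+1/s_c\le5/6$. $\square$

*Proof of Statement 3:* Let $G'$ be equivalent with $\deg G'\le n$, and let $D_1,D_2$ be the blocks of $D$. Put $\mathcal I=\{\lambda:k_\lambda=1\}$ and $\mathcal J=\{\mu:k_\mu=1\}$. By Lemma 2, each $D_a$ has a zero at every point of $\mathcal I$ and a pole at every point of $\mathcal J$. By (5),

$$\deg D_1+\deg D_2\le|\mathcal I|+|\mathcal J|.$$

These four numbers are therefore equal, and the listed zeros and poles are simple and are the only ones.

Write $c_{\lambda,a}$ and $\ell_{\mu,a}$ for the subvectors in group $a$. The last sentence of Lemma 2 gives

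$$D_a=I+\sum_{\mu\in\mathcal J}\frac{g_{\mu,a}\ell_{\mu,a}^\top}{z-\mu},\qquad D_a(\lambda)c_{\lambda,a}=0\quad(\lambda\in\mathcal I).\tag{7}$$

This is a linear system for the vectors $g_{\mu,a}$, with matrix $\Gamma_a$. If $\Gamma_a\gamma=0$, then $D_a\sum_\lambda\gamma_\lambda c_{\lambda,a}/(z-\lambda)$ has no poles and vanishes at infinity, which forces $\gamma=0$. Thus $\Gamma_a$ is nonsingular, and $(\mathcal I,\mathcal J)$ determines $D$.

Conversely, for such a pair, (7) defines real filters $D_a$ of degree at most $|\mathcal J|$ whose determinants vanish on $\mathcal I$. Their poles and zeros are therefore exactly $\mathcal J$ and $\mathcal I$, so $D$ and $D^{-1}$ are stable. Lemma 2 gives $k_\lambda=k_\mu=1$ on these sets, and shows that (6) has degree $n$ and the stated poles. $\square$

*Proof of Statement 2:* Take $C$ as in Lemma 3. If $m=s_o=2$, apply Statement 3 with all poles exchanged.

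Otherwise, some $c_\lambda$ is supported on one group. Define

$$D^{-1}=I+\frac{\epsilon\,c_\lambda c_\lambda^{\mathsf H}}{z-\lambda},$$

adding the conjugate term if $\lambda$ is not real. For small $\epsilon\ne0$, this filter is block diagonal, and stable with stable inverse. Since $c_\lambda\in\mathcal E_\lambda$ in Lemma 2, we have $\sum k_\lambda=\deg D$. Hence (6) is a different equivalent plant of degree at most $n$. $\square$

### 3.3 Explicit recovery

Fix any stable, strictly proper $G_0$ stabilized by $C$, and put $F_0=M_c+G_0N_c$. The spectrum of the measured signal $y-G_0u=F_0F^{-1}He$ determines its monic whitening filter $\Pi=H^{-1}FF_0^{-1}$. Since $H$ commutes with $P_a$,

$$Q_a:=(\Pi F_0)^{-1}P_a(\Pi F_0)=F^{-1}P_aF .$$

The matrices $Q_a$ are thus rational and do not depend on the noise.

**Proposition 1 (Recovery by linear algebra).** *Let $G$ be modal, and suppose Assumptions 1 and 3 hold with simple closed-loop poles. Suppose that $s_o\ge2$, $s_c\ge3$, and $\operatorname{rank}N_c(\lambda)=n_u$ at every plant pole. At each finite pole of $Q_1,\dots,Q_m$, stack the $m$ residues vertically.*

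1. *The plant poles are those where the stack has rank one. Its rows are then multiples of $b_\lambda^\top N_c(\lambda)$, which determines $b_\lambda$ up to scale.*
2. *The closed-loop poles are those where the rank is larger. The columns of all $m$ residues are then multiples of one vector $x_\mu$.*
3. *The vectors $c_\lambda$ are the unique solution of the linear equations*
$$M_c(\mu)x_\mu+\sum_\lambda c_\lambda\frac{b_\lambda^\top N_c(\mu)x_\mu}{\mu-\lambda}=0\quad\text{for all }\mu.$$

*Proof.* By Lemma 1, $Q_a$ has no other finite poles. Its residue at $\lambda$ is $F^{-1}(\lambda)P_ac_\lambda b_\lambda^\top N_c(\lambda)$. The kernel of $F^{-1}(\lambda)$ is spanned by $c_\lambda$, so $s_o\ge2$ makes one of these residues nonzero.

At $\mu$, write the residue of $F^{-1}$ as $x_\mu\ell_\mu^\top$. The residue of $Q_a$ is $x_\mu\ell_\mu^\top P_aF(\mu)$, and the left kernel of $F(\mu)$ is spanned by $\ell_\mu^\top$. The stack therefore has rank $\operatorname{spr}\mathcal V_\mu-1\ge2$.

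The equations in Statement 3 say that $F(\mu)x_\mu=0$. Let $\delta G=\sum\delta c_\lambda b_\lambda^\top/(z-\lambda)$ be the difference of two solutions. Then $\delta G\,S_u=\delta G\,N_cF^{-1}$ has no pole at any $\mu$. It has none at $\lambda$ either, because $FF^{-1}=I$ gives $b_\lambda^\top N_c(\lambda)F^{-1}(\lambda)=0$. Being strictly proper, it vanishes, so $\delta G=0$. $\square$

By Lemma 3, this procedure applies to almost every controller in Statement 1 of Theorem 2. It does not require knowledge of the number of modes.

## 4 Statistical analysis

We now allow any $R$. For $\eta\in\mathbb R^d$, define the strictly causal filters

$$X_\eta=\dot G_\eta S_u,\qquad Y_\eta=H^{-1}X_\eta H,\qquad Z_\eta=H^{-1}X_\eta R .$$

Equip the $n_y\times n_y$ matrices with the norm $|Y|_\Sigma^2=\operatorname{tr}(\Sigma^{-1}Y\Sigma Y^{\mathsf H})$, and let $\mathsf B$ be the orthogonal projection onto $\mathcal D$. If $\Sigma\in\mathcal D$, then $\mathsf B$ deletes the off-diagonal blocks. Define symmetric matrices by

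$$\eta^\top I_r\eta=\int\operatorname{tr}(\Sigma^{-1}Z_\eta Z_\eta^{\mathsf H}),\qquad \eta^\top I_v\eta=\int|Y_\eta|^2_\Sigma,\qquad\eta^\top I_{\rm loss}\eta=\int|\mathsf BY_\eta|_\Sigma^2,$$

and put

$$I_F=I_r+I_v,\qquad I_*=I_F-I_{\rm loss}.$$

Here $I_F$ is the Gaussian Fisher information when $H$ is known, and $I_r$ is the part due to the reference. For white noise, $I_r$ is the inverse of the optimal covariance in [1, Theorem 3], and $I_v$ is the gap found there. For $m=1$ we have $I_*=I_r$, in agreement with [6,7].

### 4.1 A lower bound for all estimators

For small $\eta$, the filter $H_\eta=H(I-\mathsf BY_\eta)^{-1}$ belongs to $\mathcal H$, by a Neumann series. Let $\mathbb E_\eta$ refer to the system with parameters $(\rho^*+\eta,H_\eta,\Sigma)$.

**Theorem 3 (Information bound).** *Suppose Assumptions 1 to 3 hold, with $s_o>1$ and $s_c>1$.*

1. *The matrix $I_*-I_r$ is positive definite.*
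2. *If $e$ is Gaussian, every estimator satisfies, for all $h\in\mathbb R^d$,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{N\to\infty}\ \sup_{\|\eta\|\le\epsilon}N\,\mathbb E_\eta\big[h^\top(\hat\rho_N-\rho^*-\eta)\big]^2\ \ge\ h^\top I_*^{-1}h .$$

*Proof of Statement 1:* We have $\eta^\top(I_*-I_r)\eta=\int|Y_\eta-\mathsf BY_\eta|^2_\Sigma$. If this vanishes, then $X_\eta$ and all its residues are block diagonal. By Lemma 1, each column of the residue at $\lambda$ lies in $\mathcal U_\lambda$. It is also supported on one group, so it is zero. The same argument applies to the rows of the residue at $\mu$. Hence $X_\eta=0$, which gives $\dot G_\eta=0$ and $\eta=0$. $\square$

*Proof of Statement 2:* Define the predictable signal

$$\phi_\eta=Z_\eta w-(Y_\eta-\mathsf BY_\eta)e .\tag{8}$$

Under the true system, the prediction error of the model with index $\eta$ is

$$H_\eta^{-1}(y-G_{\rho^*+\eta}u)=e-\phi_\eta+\tau_\eta,$$

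where $\tau_\eta$ is obtained from $(e,w)$ by a strictly causal filter of supremum norm $O(\|\eta\|^2)$. The log-likelihood ratio at $\eta/\sqrt N$ is therefore

$$\frac1{\sqrt N}\sum_{k=1}^N\phi_\eta^\top(k)\Sigma^{-1}e(k)-\frac1{2N}\sum_{k=1}^N\phi_\eta^\top(k)\Sigma^{-1}\phi_\eta(k)+o_p(1).$$

Indeed, the cross term between $\tau$ and $e$ is a martingale with variance $O(1/N)$, and the other remainders vanish by the Cauchy–Schwarz inequality.

The signal $\phi_\eta$ differs from its stationary version by a summable transient. By the ergodic theorem, the second term tends to $-\frac12\eta^\top I_*\eta$. By the martingale central limit theorem, the first tends to $\mathcal N(0,\eta^\top I_*\eta)$. The family is thus locally asymptotically normal with information $I_*$. Hájek's local asymptotic minimax theorem [13] gives the stated inequality for every such family. $\square$

### 4.2 The remaining gap to the CRLB

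The eigenvalues of $I_F^{-1}I_*$ lie in $[0,1]$. They are the attainable efficiencies in $d$ canonical parameter directions. Their sum can be controlled without reference to the pole locations, damping ratios or mode shapes.

**Theorem 4 (Sum rule).** *Suppose Assumptions 1 to 3 hold and $\Sigma\in\mathcal D$. Let $\chi$ be the maximum over frequency of the condition number of $\Sigma^{-1/2}H\Sigma H^{\mathsf H}\Sigma^{-1/2}$. Then*

$$\operatorname{tr}(I_F^{-1}I_*)\ \ge\ d-\chi^2(2n+n_c)\max_a\nu_a .\tag{9}$$

*Suppose in addition that $R=0$, $H$ is a scalar filter times $I$, the groups have equal sizes, $C$ is constant and invertible, and $d=2nn_y$. Then*

$$\frac1d\operatorname{tr}(I_F^{-1}I_*)=1-\frac1m .\tag{10}$$

The count $d=2nn_y$ is that of the generally damped square modal model. In (10), the estimator is not told that the groups share a noise color.

*Proof.* Conjugating all filters by $\Sigma^{-1/2}$ reduces the problem to $\Sigma=I$. This preserves the form of the expansion in Lemma 1 and the dimensions of its subspaces. Conjugation by $H$ commutes with $\mathsf B$ and changes squared Frobenius norms by a factor in $[\chi^{-1},\chi]$. Since $I_F\succeq I_v$, it follows that

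$$\operatorname{tr}(I_F^{-1}I_{\rm loss})\le\chi^2\sum_j\|\mathsf BX_j\|_2^2,\tag{11}$$

where $\{X_j\}$ is an orthonormal basis of the complex span $\mathcal X$ of the filters $zX_\eta$. Equality holds, with $\chi=1$, if $R=0$ and $H$ is scalar.

Let $\mathbb H$ denote the Hardy space of causal filters of the appropriate size. Let $\mathcal K_1$ be spanned by the columns $c/(1-\lambda z^{-1})$ with $c\in\mathcal U_\lambda$. Let $\mathcal K_2$ be spanned by the rows $\ell^\top/(1-\mu z^{-1})$ with $\ell\in\mathcal V_\mu$. Their dimensions are $n$ and $n+n_c$, and their orthogonal complements are invariant under $z^{-1}$.

By the Beurling–Lax theorem, these complements are $\Theta_1\mathbb H$ and $\mathbb H\Theta_2$, where $\Theta_1$ and $\Theta_2$ are causal, square and unitary on the circle. By Lemma 1, $\mathcal X$ is orthogonal to $\Theta_1\mathbb H\Theta_2$. Hence

$$\mathcal X\subset\mathcal M:=(\mathbb H\ominus\Theta_1\mathbb H)\ \oplus\ \Theta_1(\mathbb H\ominus\mathbb H\Theta_2).$$

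Choose orthonormal bases $\{f_j\}$ of $\mathcal K_1$ and $\{g_j\}$ of $\mathcal K_2$, and let $\mathrm e_b$ be the coordinate vectors. The matrices $f_j\mathrm e_b^\top$ and $\Theta_1\mathrm e_bg_j$ form an orthonormal basis of $\mathcal M$. At each frequency,

$$\sum_b\|\mathsf B(f_j\mathrm e_b^\top)\|_F^2=\sum_a\nu_a\|P_af_j\|^2,$$

$$\sum_b\|\mathsf B(\Theta_1\mathrm e_bg_j)\|_F^2=\sum_a\|P_a\Theta_1\|_F^2\,\|g_jP_a\|^2=\sum_a\nu_a\|g_jP_a\|^2 .$$

Integrating and summing over $j$, the trace of $\mathsf B$ compressed to $\mathcal M$ is at most $(2n+n_c)\max_a\nu_a$, with equality for equal groups. This trace bounds the sum in (11), which proves (9).

Under the additional hypotheses, $\dim\mathcal X=2nn_y=\dim\mathcal M$. Thus $\mathcal X=\mathcal M$, and the trace equals $2nn_y/m=d/m$. $\square$

**Remark 2.** For (1), $d=K(n_u+n_y+1)$. With one sensor per group and $\chi=1$, the average efficiency is at least

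$$1-\frac{4+n_c/K}{n_u+n_y+1}$$

for any reference, including none. This is an average, and individual directions may be much less efficient.

## 5 Estimation of structured additive models

By Remark 1, an unstructured additive model cannot in general serve as the first stage. We use a spectral estimate instead, in the manner of minimum contrast estimation [14].

Fix $\rho_0\in\mathcal P$, put $G_0=G_{\rho_0}$, and form the measured signal $\zeta=[(y-G_0u)^\top,w^\top]^\top$. By (2), the output residual is

$$y-G_\rho u=E_\rho\zeta,\qquad E_\rho=[\,T_\rho,\ (I-T_\rho)R\,],\qquad T_\rho=(I+G_\rho C)(I+G_0C)^{-1}.$$

Both $T_\rho$ and its inverse are stable, even if $C$ is not.

**Stage 1.** Let $L=\lceil N^{1/3}\rceil$. Compute $\hat\gamma(l)=N^{-1}\sum_k\zeta(k+l)\zeta^\top(k)$ from the available samples, and put $\hat\Phi=\sum_{|l|\le L}\hat\gamma(l)z^{-l}$.

**Stage 2.** Minimize

$$V(\rho,W)=\int\operatorname{tr}\big(\Lambda^{-1}WE_\rho\hat\Phi E_\rho^{\mathsf H}W^{\mathsf H}\big)\tag{12}$$

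over $\rho\in\mathcal P$ and $W=I+\sum_{l=1}^LW_lq^{-l}$ with real $W_l\in\mathcal D$. Do this first with $\Lambda=I$, and let $\hat\Sigma$ be $\int WE_\rho\hat\Phi E_\rho^{\mathsf H}W^{\mathsf H}$ at the minimizer. Repeat with $\Lambda=\hat\Sigma$ to obtain $\hat\rho_N$. If $\hat\Phi$ is not positive definite, return $\rho_0$.

For fixed $\rho$, the minimization over $W$ is a linear least-squares problem.

**Theorem 5 (Asymptotic distribution).** *Suppose Assumptions 1 to 3 and condition (4) hold, and global minimizers are taken in (12). For every $H\in\mathcal H$ and every $R$, including $R=0$,*

$$\sqrt N(\hat\rho_N-\rho^*)\xrightarrow{\rm dist.}\mathcal N(0,I_*^{-1}).$$

*Proof.* Condition (4) implies $s_o,s_c>1$, so $I_*\succ0$. We have $\zeta=\Omega[e^\top,w^\top]^\top$, where

$$\Omega=\begin{bmatrix}T_{\rho^*}^{-1}H&(I-T_{\rho^*}^{-1})R\\0&I\end{bmatrix}$$

and its inverse are strictly stable. Put $\Psi=\operatorname{diag}(\Sigma,I)$, $\hat\Psi=\Omega^{-1}\hat\Phi\Omega^{-\mathsf H}$, $J=[I,0]$ and $D_\rho=I+(G_\rho-G)S_u$. Then $WE_\rho\Omega=J+\Delta$, with the strictly causal error

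$$\Delta(\rho,W)=[\,WD_\rho H-I,\ W(I-D_\rho)R\,].\tag{13}$$

Write $\langle A,B\rangle_{\Psi,\Lambda}=\int\operatorname{tr}(\Lambda^{-1}A\Psi B^{\mathsf H})$ and $\epsilon_N=N^{-1/3}$. Every strictly causal $A$ satisfies $\langle A,J\rangle_{\Psi,\Lambda}=0$. Consequently,

$$V(\rho,W)-\langle J,J\rangle_{\hat\Psi,\Lambda}=2\langle\Delta,J\rangle_{\hat\Psi-\Psi,\Lambda}+\langle\Delta,\Delta\rangle_{\hat\Psi,\Lambda}.$$

We first obtain a preliminary rate. Taking $\rho=\rho^*$ and truncating $H^{-1}$ at lag $L$ gives $\|\Delta\|_2=O(\epsilon_N)$, so the right side is $O_p(\epsilon_N^2)$ by Lemma 5. At a minimizer $(\hat\rho,\hat W)$, with probability tending to one, it is at least $\kappa\|\hat\Delta\|_2^2-O_p(\epsilon_N)\|\hat\Delta\|_2$ for some $\kappa>0$. Hence $\|\hat\Delta\|_2=O_p(\epsilon_N)$, and Lemma 4 yields

$$\|\hat\rho-\rho^*\|+\|\hat W-H^{-1}\|_2=O_p(\epsilon_N).\tag{14}$$

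The first pass thus gives $\hat\Sigma=\Sigma+O_p(\epsilon_N)$, and the same argument proves (14) for the second pass.

With probability tending to one, $\hat\rho_N$ is interior. Fix $\eta$, and differentiate $V$ in the direction that changes $\rho$ by $\eta$ and changes $W$ by the lag-$L$ truncation of $-(\mathsf BY_\eta)H^{-1}$. By (14), the corresponding derivative of $\Delta$ differs from the bounded filter

$$\Xi_\eta=[\,Y_\eta-\mathsf BY_\eta,\ -Z_\eta\,]$$

by $O_p(\epsilon_N)$ in $\|\cdot\|_2$. The first-order condition, Lemma 5 and the Cauchy–Schwarz inequality give

$$0=\langle\Xi_\eta,J\rangle_{\hat\Psi-\Psi,\Sigma}+\langle\Xi_\eta,\hat\Delta\rangle_{\Psi,\Sigma}+O_p(\epsilon_N^2).$$

With $\hat\eta=\hat\rho_N-\rho^*$, expanding (13) in $\|\cdot\|_2$ gives

$$\hat\Delta=[\,(\hat WH-I)+Y_{\hat\eta},\ -Z_{\hat\eta}\,]+O_p(\epsilon_N^2).$$

The filter $\hat WH-I$ is block diagonal, so it is orthogonal to $Y_\eta-\mathsf BY_\eta$ at every frequency. Therefore $\langle\Xi_\eta,\hat\Delta\rangle_{\Psi,\Sigma}=\eta^\top I_*\hat\eta+O_p(\epsilon_N^2)$. Since $\epsilon_N^2=o(N^{-1/2})$, Lemma 5 gives

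$$\eta^\top I_*\sqrt N\,\hat\eta=\frac1{\sqrt N}\sum_{k=1}^N\phi_\eta^\top(k)\Sigma^{-1}e(k)+o_p(1).$$

The right side converges to $\mathcal N(0,\eta^\top I_*\eta)$ for every $\eta$, by the martingale central limit theorem. $\square$

**Remark 3.** If $\Sigma\in\mathcal D$, then (8) becomes

$$P_a\phi_\eta=P_aH^{-1}\dot G_\eta\,S_u\big(r-(I-P_a)v\big).$$

The efficient instrument for group $a$ thus uses the input that would arise if only that group's noise were switched off. The instrument in [1] switches off all the noise. Its optimality concerns instruments built from the reference, so it does not conflict with Theorem 3.

## 6 Examples

The threshold at three groups is visible in a first-order loop. Take one sensor per group, $C=I$, and $G=\beta\mathbf 1\mathbf 1^\top/(z-\lambda)$ with small $\beta\ne0$. The closed-loop pole is $\mu=\lambda-m\beta$, and $s_o=s_c=m$. Choosing $D=\frac{z-\lambda}{z-\mu}I$ in (6) gives

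$$G'=\frac{\beta(\mathbf 1\mathbf 1^\top-mI)}{z-\mu},\qquad\deg G'=m-1,$$

which is equality in (3). With one sensor, the noise model absorbs the plant entirely. With two, a different plant of the same order explains the data. With three or more, the alternative needs extra states.

The benchmark in [1] is a chain of three equal masses, with mode shapes proportional to $[\sin((2i-1)j\pi/7)]_{j=1}^3$ for $i=1,2,3$. No entry vanishes, and its noise filter is diagonal. By Theorems 2 and 5, for almost every stabilizing controller, all 21 modal parameters can be estimated at rate $N^{-1/2}$ with no reference and with three unknown noise spectra.

## 7 Conclusions

For stable modal plants with block-diagonal noise and generic controllers, three sensor groups replace the reference, provided every mode is seen by two groups. Part of the noise information discarded in [1] is then recoverable in every parameter direction. We determined that part exactly and gave an estimator that attains it.

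The block structure of the noise is a real restriction. Disturbances that pass through the plant generally violate it, and Theorem 2 shows that it cannot simply be dropped. The necessity statements concern all plants of order at most $n$, so narrower classes such as (1) may need less. The statistical results are asymptotic, and we have not analyzed local algorithms for (12).

## Appendix A. Technical lemmas

**Lemma 1.** *Suppose Assumption 3 holds.*

1. *The finite poles of $F$ are the plant poles, and those of $F^{-1}$ are the closed-loop poles. All have first order. The residue of $F$ at $\lambda$ has column space $\mathcal U_\lambda$, and that of $F^{-1}$ at $\mu$ has row space $\mathcal V_\mu$. The dimensions of these spaces equal the eigenvalue multiplicities.*
2. *If Assumption 2 also holds, then*
$$X_\eta=\sum_\lambda\frac{X^{(\lambda)}}{z-\lambda}+\sum_\mu\frac{X^{(\mu)}}{z-\mu},$$
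*with the columns of $X^{(\lambda)}$ in $\mathcal U_\lambda$ and the rows of $X^{(\mu)}$ in $\mathcal V_\mu$.*

*Proof:* We have $S=M_cF^{-1}$ and $S_u=N_cF^{-1}$. By the Bézout identity, $F^{-1}$ is in turn a left polynomial combination of $S$ and $S_u$. Its finite poles therefore have first order, lie at closed-loop eigenvalues, and have row spaces $\mathcal V_\mu$. From $F=M_c+GN_c$, the finite poles of $F$ have first order and column spaces contained in $\mathcal U_\lambda$.

Both $\dim\mathcal U_\lambda$ and $\dim\mathcal V_\mu$ are at most the eigenvalue multiplicity. Moreover, $\det F$ is a constant times the ratio of the closed-loop and plant characteristic polynomials, which are coprime. A first-order pole with residue of rank $j$ gives the determinant a pole of order at most $j$. Applying this to $F$ and $F^{-1}$ proves Statement 1.

Write $G=C_g(zI-A_g)^{-1}B_g$ and $S_x=(zI-A_g)^{-1}B_gS_u$. The latter is the closed-loop map to the plant state, so it is analytic at the plant poles. Differentiating the realization gives

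$$X_\eta=\dot C_gS_x+C_g(zI-A_g)^{-1}(\dot B_gS_u+\dot A_gS_x).$$

By minimality, the pole at $\lambda$ has the stated form. At $\mu$, use $X_\eta=\dot G_\eta N_cF^{-1}$. Finally, $X_\eta$ is strictly proper. $\square$

For $x\in\mathbb C$, let $\mathcal O$ be the space of rational vectors analytic at $x$. The local pole degree of a rational matrix $X$ is $\delta_x(X)=\dim\big((X\mathcal O+\mathcal O)/\mathcal O\big)$. This is the rank of the Hankel matrix of its principal part. For proper $X$, these numbers sum to $\deg X$.

**Lemma 2.** *Suppose Assumption 3 holds. Let $D$ be rational and block diagonal, with blocks $D_a$ and $D(\infty)=I$. With $\mathcal O$ taken at the point concerned, put $\mathcal L=D^{-1}\mathcal O$ and*

$$\mathcal E_\lambda=\{c:\ c/(z-\lambda)\in\mathcal O+\mathcal L\},\qquad\mathcal E_\mu=\{\ell:\ \ell^\top f(\mu)=0\ \text{ for all }f\in\mathcal O\cap\mathcal L\}.$$

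*Set $k_\lambda=\dim(\mathcal U_\lambda\cap\mathcal E_\lambda)$, $k_\mu=\dim(\mathcal V_\mu\cap\mathcal E_\mu)$, and $k_x=0$ elsewhere. Then*

$$\delta_x(DF)=\delta_x(D)+\delta_x(F)-k_x,$$

$$\dim P_a\mathcal E_\lambda\le\delta_\lambda(D_a^{-1}),\qquad\dim P_a\mathcal E_\mu\le\delta_\mu(D_a).$$

*Consequently, $s_ok_\lambda\le\delta_\lambda(D^{-1})$ and $s_ck_\mu\le\delta_\mu(D)$. If $D$ is analytic at $\lambda$, then $\mathcal E_\lambda=\ker D(\lambda)$, and if $D$ has a first-order pole at $\mu$, then $\mathcal E_\mu$ is the row space of its residue.*

*Proof:* Multiplication by $D^{-1}$ shows that

$$\delta_x(DF)=\dim\frac{F\mathcal O+\mathcal L}{\mathcal L},\qquad\delta_x(D)=\dim\frac{\mathcal O+\mathcal L}{\mathcal L}=\dim\frac{\mathcal O}{\mathcal O\cap\mathcal L}.$$

At a point that is neither a plant pole nor a closed-loop pole, $F\mathcal O=\mathcal O$, and the degree formula follows.

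At a plant pole, Lemma 1 gives $F\mathcal O=\mathcal O+(z-\lambda)^{-1}\mathcal U_\lambda$. The quotient $(F\mathcal O+\mathcal L)/(\mathcal O+\mathcal L)$ then has dimension $\dim\mathcal U_\lambda-k_\lambda$, as required.

At a closed-loop pole, $F\mathcal O$ consists of those $f\in\mathcal O$ with $\ell^\top f(\mu)=0$ for all $\ell\in\mathcal V_\mu$. Hence

$$\delta_\mu(D)-\delta_\mu(DF)=\dim\frac{\mathcal O+\mathcal L}{F\mathcal O+\mathcal L}=\dim\frac{\mathcal O}{F\mathcal O+(\mathcal O\cap\mathcal L)}=k_\mu,$$

because the dual of the last quotient is $\mathcal V_\mu\cap\mathcal E_\mu$.

The space $\mathcal E_\lambda$ embeds in $(\mathcal O+\mathcal L)/\mathcal O$, and $\mathcal E_\mu$ embeds in the dual of $\mathcal O/(\mathcal O\cap\mathcal L)$. These spaces and embeddings split over the groups, since $D$ is block diagonal. This proves the blockwise bounds. Summing over $a$, and applying the definition of spread to $\mathcal U_\lambda\cap\mathcal E_\lambda$ and $\mathcal V_\mu\cap\mathcal E_\mu$, gives the two consequences.

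Finally, if $D$ is analytic at $\lambda$, then $\mathcal O\subset\mathcal L$, so $c\in\mathcal E_\lambda$ means $D(\lambda)c=0$. At a first-order pole, $f\in\mathcal O$ lies in $\mathcal L$ exactly when the residue annihilates $f(\mu)$. $\square$

**Lemma 3.** *Let $G$ be modal with $n_u\le n_y$, and fix $n_c$. Almost every controller realization of order $n_c$ is minimal and has the following properties: Assumption 3 holds, the closed-loop poles are simple, no $\ell_\mu$ has a zero entry, and $\operatorname{rank}N_c(\lambda)=n_u$ at every plant pole. If $n_c=0$ and $m=s_o=2$, the matrices $\Gamma_1,\Gamma_2$ formed with all poles are also nonsingular for almost every controller.*

*Proof:* Let $A_{cl}$ be the closed-loop state matrix, and let $B_{cl}$ be the input matrix for $r-v$. Up to scale, $\ell_\mu^\top$ is a left eigenvector of $A_{cl}$ times $B_{cl}$.

Each property follows from the nonvanishing of polynomials in the controller entries:

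- Discriminants and resultants give the conditions on the eigenvalues.
- Minors give minimality and the rank conditions.
- Controllability of $A_{cl}$ from each single column of $B_{cl}$ gives the condition on $\ell_\mu$.
- The matrix $\Gamma_a$ represents, in eigenbases, the solution of $\Gamma A_g-A_{cl}\Gamma=B_{cl}P_aC_g$, whose determinant is rational in the entries.

It therefore suffices to exhibit one controller at which none of these polynomials vanishes.

Take $C=\epsilon C_0$, with $\epsilon$ scaling the output. Let $C_0$ have a diagonal state matrix, with distinct eigenvalues different from the plant poles, and input and output matrices without zero entries. Choose its feedthrough so that, for every $\lambda$, the matrix $C_0(\lambda)$ has rank $n_u$, the row $b_\lambda^\top C_0(\lambda)$ has no zero entry, and $b_\lambda^\top C_0(\lambda)c_\lambda\ne0$. For the last claim, also require $b_\lambda^\top C_0P_ac_\lambda\ne0$.

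As $\epsilon\to0$, first-order perturbation of the simple eigenvalues gives, near each $\lambda$,

$$\mu=\lambda-\epsilon\,b_\lambda^\top C_0(\lambda)c_\lambda+O(\epsilon^2),\qquad\ell_\mu^\top=b_\lambda^\top C_0(\lambda)+O(\epsilon).$$

The other poles tend to those of $C_0$, and their vectors $\ell_\mu^\top$ tend to the rows of its input matrix. The diagonal entries of $\Gamma_a$ have exact order $1/\epsilon$, while the others stay bounded. All properties thus hold for small $\epsilon\ne0$. $\square$

**Lemma 4.** *Under the assumptions of Theorem 5, there is $\kappa>0$ such that*

$$\|\Delta(\rho,W)\|_2\ge\kappa\big(\|\rho-\rho^*\|+\|W-H^{-1}\|_2\big)$$

*for all $\rho\in\mathcal P$ and all block-diagonal $W$ with $\|W\|_2<\infty$.*

*Proof:* If $\Delta_1$ is the first block of (13), then

$$HW-D_\rho^{-1}=H\Delta_1H^{-1}D_\rho^{-1}.\tag{15}$$

By compactness, $D_\rho^{-1}$ is uniformly bounded. Let $\varphi(\rho)$ be the $\|\cdot\|_2$ norm of its off-diagonal blocks. Since $HW$ is block diagonal, (15) bounds $\varphi(\rho)$ by a constant times $\|\Delta\|_2$.

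The function $\varphi$ is continuous, and it vanishes only at $\rho^*$ by Theorem 1. Near $\rho^*$, we have $D_{\rho^*+\eta}^{-1}=I-X_\eta+O(\|\eta\|^2)$. The proof of Theorem 3 shows that $X_\eta$ is block diagonal only for $\eta=0$. Hence $\varphi(\rho)\ge\kappa'\|\rho-\rho^*\|$ on $\mathcal P$ for some $\kappa'>0$. The bound on $W-H^{-1}$ then follows from (15). $\square$

**Lemma 5.** *Under Assumptions 1 and 2, $\|\hat\Psi-\Psi\|_2=O_p(N^{-1/3})$ and $\|\hat\Psi-\Psi\|_\infty=o_p(1)$. Moreover,*

$$\langle\Xi_\eta,J\rangle_{\hat\Psi-\Psi,\Sigma}=-\frac1N\sum_{k=1}^N\phi_\eta^\top(k)\Sigma^{-1}e(k)+o_p(N^{-1/2}).$$

*Proof:* Let $\gamma(l)$ and $\Phi$ be the covariances and spectrum of the stationary version of $\zeta$. Strict stability gives $\sum|l|\,\|\gamma(l)\|<\infty$, and makes the transient and end effects in $\hat\gamma(l)$ of order $1/N$ in mean square norm. Bartlett's variance formula then gives $\mathbb E\|\hat\gamma(l)-\gamma(l)\|^2=O(1/N)$, uniformly in $l$. Therefore

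$$\|\hat\Phi-\Phi\|_2^2=O_p(L/N+L^{-2}),\qquad\|\hat\Phi-\Phi\|_\infty=O_p(L/\sqrt N+L^{-1}),$$

which proves the first two claims.

Since $\Xi_\eta$ is strictly causal, the left side of the last claim equals $\int\operatorname{tr}(A\hat\Phi)$, where $A=\Omega^{-\mathsf H}J^\top\Sigma^{-1}\Xi_\eta\Omega^{-1}$. The Fourier coefficients of $A$ satisfy $\sum|l|\,\|A_l\|<\infty$. Replacing $\hat\Phi$ by the full periodogram thus changes the integral by $O_p(L^{-2}+L^{-1}N^{-1/2})=o_p(N^{-1/2})$.

By Parseval's identity, the resulting integral is $1/N$ times the $\Sigma^{-1}$-weighted inner product of two signals. These are obtained by applying $J\Omega^{-1}$ and $\Xi_\eta\Omega^{-1}$ to the zero-padded record of $\zeta$. For $k\le N$ they equal $e(k)$ and $-\phi_\eta(k)$. The samples with $k>N$ contribute $O_p(1/N)$, by strict stability. $\square$
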